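# LOWER BOUNDS FOR LINEARIZATION METHODS IN SEMIDEFINITE COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

Strong semismoothness of the matrix absolute value makes Newton's method locally quadratically convergent on regular semidefinite complementarity problems. We determine how much can be gained from other linearizations. We consider $n\times n$ problems given by an affine map $F$ whose linear part, not necessarily self-adjoint, lies within a fixed distance $\theta\in(0,1)$ of the identity. We allow all deterministic methods that access $F$ by solving linear systems in $X$ and $F(X)$. To obtain $\ell$ correct bits, where $n^{1+c}\le \ell\le 2^{o(n)}$ for a fixed $c>0$, the best such method needs $(\frac12+o(1))\,n\log_2(\ell/n)$ systems in the worst case. A Newton method with a simple sign rule attains this number, whereas the ordinary semismooth Newton method can need twice as many. An exact solution needs $(\frac12+o(1))\,n^2$ systems.

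**1. Introduction.** Let $F(X)=L(X)+Q$ be an affine map on the space $\mathcal S^n$ of real symmetric $n\times n$ matrices. The semidefinite linear complementarity problem asks for $X\succeq0$ with $F(X)\succeq0$ and $\langle X,F(X)\rangle=0$. It is equivalent to the equation

$$R(X):=X-[X-F(X)]_+=0,\tag{1}$$

where $[Z]_+=(Z+|Z|)/2$. Sun and Sun (2002) proved that $|\cdot|$, $[\cdot]_+$, and $R$ are strongly semismooth: a linearization at $X+H$ predicts the value at $X$ up to $O(\|H\|^2)$. By the theory of Qi and Sun (1993), Newton's method for (1) therefore converges quadratically near a regular solution.

The constant in this estimate depends on the point, so the estimate alone does not bound the number of steps. Nor does it say whether one could do better with another residual function, with smoothing, with higher derivatives, or with memory of earlier steps. These devices have a common form. Each replaces the complementarity conditions on $(X,Y)$ by linear equations, and solves those together with $Y=F(X)$. We bound from below the number of such systems that any deterministic method must solve.

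Let $\|L-I\|\le\theta<1$ and $\|Q\|\le1$. We show that, if $2m<n$ and $mt+n\le(n-2m)^2/2$, then the worst-case error after $mt$ systems exceeds

$$\left(\frac{\theta}{160\,n^3}\right)^{m2^t}.\tag{2}$$

With $m=1$, this rules out faster than quadratic progress until almost enough systems have been solved to learn $L$ entirely. With $t=1$, it rules out faster than linear progress for almost $n/2$ steps. In general, quadratic convergence can be forced to start again almost $n/2$ times. We also give a Newton method for which it starts at most $n/2$ times. Thus the leading constant is exact in the range of accuracies stated in the abstract.

Strong semismoothness has been extended to other matrix functions (Chen, Qi, and Tseng 2003) and to smoothing functions (Sun, Sun, and Qi 2004). Chen, Ma, and Sun (2025) showed that it can fail for projections onto slices of the cone. Recent complexity results for semismooth and smoothing Newton methods (Deng et al. 2025, Dai et al. 2026) are upper bounds. The oracle lower bounds of Arjevani, Shamir, and Shiff (2019) and of Jang and Ryu (2026) rely on an unknown nonlinear function. Here the only nonlinearity is the matrix absolute value, which the method knows completely. We are not aware of an earlier lower bound in this setting.

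Three ideas are borrowed. Building an operator while answering queries about it is the resisting-oracle technique, used for matrix-vector products by Nemirovsky (1992). Setting small eigenvalues to zero before a Newton step, and then using one of two special generalized derivatives, is due to Feng, Ding, and Li (2024); we add a rule for choosing between the two. Charging iterations to scales is in the spirit of Vavasis and Ye (1996).

The class of methods is defined in §2. In §3 we study affine approximations of the graph of the absolute value. The lower bound is proved in §4 and matched in §5.

We use the following notation.

- $\nu:=n(n+1)/2$. Matrices carry the trace inner product and the Frobenius norm. Pairs of matrices carry the product Euclidean norm, and linear operators on $\mathcal S^n$ carry the induced norm.
- $\mathcal K:=\{([Z]_+,[-Z]_+)\mid Z\in\mathcal S^n\}$ is the set of complementary pairs. It is a linear image of the graph of $|\cdot|$.
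- $\operatorname{gph}F$ is the graph of $F$, and "aff" denotes the affine hull.
- For $\varepsilon\in(0,1)$ we write $\ell:=\log_2(1/\varepsilon)$.

**2. Linearization methods.** Fix $\theta\in(0,1)$ and $n\ge2$. Let $\mathcal P$ be the set of maps $F=L(\cdot)+Q$ with $\|L-I\|\le\theta$ and $\|Q\|\le1$. For $F\in\mathcal P$, the map $X\mapsto[X-F(X)]_+$ is a contraction with modulus $\theta$. Hence (1) has a unique solution $X^*$, which depends continuously on $F$, and

$$(1-\theta)\|X-X^*\|\le\|R(X)\|\le2\|X-X^*\|.\tag{3}$$

The pair $(X^*,F(X^*))$ is the only point of $\mathcal K\cap\operatorname{gph}F$. The solution is *strictly complementary* if $X^*-F(X^*)$ is nonsingular.

DEFINITION 2.1. A *query* consists of linear operators $U,W$ on $\mathcal S^n$ and a matrix $C\in\mathcal S^n$. If $U+WL$ is nonsingular, the answer is the pair $(X,F(X))$ that satisfies

$$U(X)+W(F(X))=C.\tag{4}$$

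Otherwise the answer is "singular." A *linearization method* chooses each query, and finally an output $\hat X$, as an arbitrary deterministic function of the earlier answers. We denote by $N(n,\varepsilon)$ the least number of queries with which some method guarantees $\|\hat X-X^*\|\le\varepsilon$ for all $F\in\mathcal P$.

EXAMPLE 2.2. Taking $U=I$ and $W=0$ evaluates $F$. Taking $U=I$ and $W=\alpha I$ evaluates the resolvent used in splitting methods. A semismooth Newton step for (1) has $U=I-V$ and $W=V$, where $V$ is a generalized derivative of $[\cdot]_+$. More generally, linearizing an equation $\Phi(X,Y)=0$ with values in $\mathcal S^n$ and substituting $Y=F(X)$ gives (4). This covers Fischer–Burmeister, smoothing, and primal-dual interior point steps, and their higher-order corrections.

All computations that do not involve $F$ are free. So are searches along a line through two known points of $\operatorname{gph}F$. Since $\nu+1$ evaluations determine $F$, we have

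$$N(n,\varepsilon)\le\nu+1.\tag{5}$$

**3. Affine approximation of the absolute value.** A linearization of $\mathcal K$ is an affine subspace of dimension $\nu$. The first result shows that a quadratic error remains even for considerably larger subspaces, and even if the eigenvalues are held fixed.

THEOREM 3.1. *Let $Z\in\mathcal S^n$ have nullity $r\ge1$ and simple nonzero eigenvalues, among them $\delta>0$ and $-\delta$. Suppose that distinct eigenvalues of $Z$ differ by at least $\delta$. Let $p=([Z]_+,[-Z]_+)$ and $0<\rho\le\delta/2$. Then for every affine subspace $\mathcal C\subset\mathcal S^n\times\mathcal S^n$ with*

$$\dim\mathcal C<\nu-n+r(r+3)/2,\tag{6}$$

*there is a matrix $Z'$ with the same eigenvalues as $Z$ such that $p'=([Z']_+,[-Z']_+)$ satisfies*

$$\|p'-p\|\le\sqrt2\,\rho,\qquad \operatorname{dist}(p',\mathcal C)\ge\frac{\rho^2}{2n\delta}.$$

PROOF. Let $u,w$ be unit eigenvectors of $Z$ with eigenvalues $\lambda\ne\lambda'$. Put

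$$a=\max(\lambda,0)-\max(\lambda',0),\qquad b=\max(-\lambda,0)-\max(-\lambda',0),$$

so that $|a|+|b|=|\lambda-\lambda'|$. Conjugating $Z$ by the rotation through an angle $\varphi$ in the plane of $u$ and $w$ changes $p$ into $p+(aG,bG)$, where

$$G=\sin\varphi\cos\varphi\,(uw^T+wu^T)+\sin^2\varphi\,(ww^T-uu^T),\qquad\|G\|=\sqrt2\,|\sin\varphi|.$$

Take $\varphi=\pm\arcsin(\rho/|\lambda-\lambda'|)$ and call the resulting pairs $p_\pm$. Then $\|p_\pm-p\|\le\sqrt2\rho$, and

$$\|p_+-p_-\|\ge2\rho\cos\varphi\ge\rho.\tag{7}$$

Call $p$ and all these pairs *test points*. They form a compact set. Let $\eta$ be the largest distance from a test point to $\mathcal C$.

Fix an orthonormal eigenbasis $u_1,\dots,u_n$ in which $u_1$ and $u_2$ belong to $\delta$ and $-\delta$. For each pair $i<j$ with different eigenvalues, let $\xi_{ij}$ be the unit vector along $p_+-p_-$ for $(u,w)=(u_i,u_j)$. In this basis $\xi_{ij}$ is supported on the entries $(i,j)$ and $(j,i)$.

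For a unit vector $w\in\ker Z$, the choices $u=u_1$ and $u=u_2$ give, respectively,

$$\frac{\delta}{2\rho^2}(p_++p_--2p)=(ww^T-u_1u_1^T,\,0)\quad\text{and}\quad(0,\,ww^T-u_2u_2^T).\tag{8}$$

Consider the space of vectors

$$\xi=\sum c_{ij}\xi_{ij}+\big(S-\operatorname{tr}(S)u_1u_1^T,\;T-\operatorname{tr}(T)u_2u_2^T\big),$$

where $S,T\in\mathcal S^n$ have their ranges in $\ker Z$. Comparing supports gives $\|\xi\|^2\ge\sum c_{ij}^2+\|S\|^2+\|T\|^2$. The dimension of this space is therefore

$$\frac{n(n-1)}2-\frac{r(r-1)}2+r(r+1)=\nu-n+\frac{r(r+3)}2 .$$

By (6), it contains a unit vector $\xi$ such that $\langle\xi,\cdot\rangle$ is constant on $\mathcal C$.

This functional varies by at most $2\eta$ over the test points. By (7), (8), and $\rho\le\delta$, its absolute value is at most $2\eta\delta/\rho^2$ on every $\xi_{ij}$ and on every vector in (8). The spectral decompositions of $S$ and $T$ express $\xi$ as a combination of at most $n(n-1)/2+2r\le n^2$ of these vectors, with coefficients whose squares sum to at most 1. Hence

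$$1=\langle\xi,\xi\rangle\le n\cdot2\eta\delta/\rho^2 .$$

Take for $p'$ a test point at distance $\eta$ from $\mathcal C$. □

Both signs of $\delta$ were used above. We next show that a spectral gap on one side of zero suffices for a better approximation. This is the source of the factor $1/2$ in the main result.

DEFINITION 3.2. Let $A=P\operatorname{diag}(\mu_1,\dots,\mu_n)P^T$ with $P$ orthogonal. Define

$$V_A^\pm(H)=P\big(\Omega\circ(P^THP)\big)P^T,\qquad\Omega_{ij}=\frac{\max(\mu_i,0)+\max(\mu_j,0)}{|\mu_i|+|\mu_j|},$$

where $\circ$ is the entrywise product, and $0/0$ means 1 for $V_A^+$ and 0 for $V_A^-$.

Clearly $\|V_A^\pm\|\le1$ and $V_A^\pm(A)=[A]_+$. If $A$ is nonsingular, both operators equal the derivative of $[\cdot]_+$ at $A$ (Sun and Sun 2002, Proposition 4.5 and Theorem 4.6).

LEMMA 3.3. *Let $\gamma\in(0,\infty]$. If neither of $A,B\in\mathcal S^n$ has an eigenvalue in $(-\gamma,0)$, then*

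$$\|[B]_+-V_A^+(B)\|\le\|A-B\|^2/\gamma.$$

*The same holds for $V_A^-$ if neither has an eigenvalue in $(0,\gamma)$.*

PROOF. We treat $V_A^+$; the other case is symmetric. Let $J=\mathbb R\setminus(-\gamma,0)$, $f(x)=\max(x,0)$, and $g_{ij}(x)=f(\mu_i)+\Omega_{ij}(x-\mu_i)$. Then

$$|f(x)-g_{ij}(x)|\le|x-\mu_i|\,|x-\mu_j|/\gamma,\qquad x\in J.\tag{9}$$

Indeed, the second divided difference of $f$ at three distinct points of $J$ vanishes if they lie in one component of $J$. Otherwise it is a difference of two slopes in $[0,1]$, divided by a number that is at least $\gamma$. The case of coincident points follows by continuity within $J$.

Let $u_i$ be the columns of $P$. Write $B=\sum_k\lambda_kv_kv_k^T$ with orthonormal $v_k$, and put $\pi_{ik}=u_i^Tv_k$. We have $g_{ii}(0)=0$, and $\sum_k\pi_{ik}\pi_{jk}=0$ for $i\neq j$. Therefore

$$u_i^T\big([B]_+-V_A^+(B)\big)u_j=\sum_k\big(f(\lambda_k)-g_{ij}(\lambda_k)\big)\pi_{ik}\pi_{jk}.$$

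Since $(\mu_i-\lambda_k)\pi_{ik}=u_i^T(A-B)v_k$, inequality (9) and the Cauchy–Schwarz inequality bound the absolute value of this entry by $\|(A-B)u_i\|\,\|(A-B)u_j\|/\gamma$. Summing the squares over $i$ and $j$ proves the lemma. □

**4. The lower bound.** The answers to the queries reveal an affine subspace of $\operatorname{gph}F$. As long as the solution stays away from this subspace, it can be moved without contradicting them.

LEMMA 4.1. *Let $F$ be affine with $\|L\|\le2$, and let $\mathcal B\subset\operatorname{gph}F$ be a nonempty affine subspace. Let $K\ge36$ and $\rho>0$. Suppose that $p=(X,Y)$ satisfies*

$$\|Y-F(X)\|\le\rho,\qquad\operatorname{dist}(p,\mathcal B)\ge K\rho.\tag{10}$$

*If $\|p'-p\|\le5\rho$, then there is an affine map $F'$ whose graph contains $\mathcal B$ and $p'$, and whose linear part satisfies $\|L'-L\|\le78/K$.*

PROOF. Write $p'=(X',Y')$ and $S=Y'-F(X')$. Then $\|S\|\le\rho+5\sqrt5\rho\le13\rho$. Let $\mathcal B_1$ be the set of first components of points of $\mathcal B$. Let $\bar X$ be the point of $\mathcal B_1$ nearest to $X'$, and put $D=X'-\bar X$. Since $(\bar X,F(\bar X))\in\mathcal B$,

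$$(K-5)\rho\le\|(D,\,L(D)+S)\|\le3\|D\|+13\rho.$$

Thus $\|D\|\ge K\rho/6$. Define

$$F'(H)=F(H)+\frac{\langle D,H-\bar X\rangle}{\|D\|^2}\,S.$$

Then $F'=F$ on $\mathcal B_1$, $F'(X')=Y'$, and $\|L'-L\|=\|S\|/\|D\|\le78/K$. □

THEOREM 4.2. *Let $m,t$ be positive integers with $2m<n$ and*

$$mt+n\le(n-2m)^2/2.\tag{11}$$

*For every linearization method that makes at most $mt$ queries, there is $F\in\mathcal P$ with a strictly complementary solution such that*

$$\|\hat X-X^*\|>\left(\frac{\theta}{160\,n^3}\right)^{m2^t}.$$

PROOF. We may assume that exactly $mt$ queries are made. Put $K=40n^2/\theta$. By (11),

$$80(mt+1)/K\le\theta.\tag{12}$$

After $k$ queries we keep an affine map $F_k$, an affine subspace $\mathcal B_k\subset\operatorname{gph}F_k$ of dimension at most $k$, a pair $p_k=([Z_k]_+,[-Z_k]_+)$, and a number $\rho_k>0$. Let $\mathcal F_k$ be the affine space of all affine maps whose graphs contain $\mathcal B_k$. We maintain four properties.

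(a) Every pair given as an answer lies in $\mathcal B_k$ and solves its query, and that query is nonsingular for $F_k$.

(b) Every query answered by "singular" is singular for all maps in $\mathcal F_k$.

(c) The linear part of $F_k$ satisfies $\|L_k-I\|\le80k/K$.

(d) Condition (10) holds for $F_k$, $\mathcal B_k$, $p_k$, and $\rho_k$.

To start, fix $E\in\mathcal S^n$ with $\|E\|=1$. Take $F_0=I$, $\mathcal B_0=\{(E,E)\}$, $Z_0=0$, and $\rho_0=1/K$. Divide the queries into $m$ phases of length $t$. The query $(U,W,C)$ with number $k+1$ is treated in three steps.

*Step 1. Opening a phase.* If the query is the first of a phase, set $\delta=2\rho_k$ for that phase. Choose orthonormal $u,v\in\ker Z_k$ and put $Z=Z_k+\delta(uu^T-vv^T)$. This moves $p_k$ by $2\sqrt2\rho_k$. For the other queries put $Z=Z_k$. In both cases define

$$\rho_{k+1}=\frac{\rho_k^2}{2nK\delta}.\tag{13}$$

The ratio $\rho_k/(2nK\delta)$ equals $1/(4nK)$ when a phase opens, and is squared at each query of that phase. Hence $\rho_k\le\delta/2$ throughout, and each phase multiplies $\rho_k$ by $(4nK)^{1-2^t}$. In particular, $\delta$ is at least halved from one phase to the next. Since Step 2 preserves eigenvalues, $Z$ satisfies the hypotheses of Theorem 3.1, with nullity $r\ge n-2m$.

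*Step 2. Moving the pair.* The function $\det(U+WL)$ is a polynomial on $\mathcal F_k$. If it vanishes identically, put $\mathcal C=\mathcal B_k$. Otherwise

$$\mathcal A=\{(X,Y)\mid U(X)+W(Y)=C\}$$

has dimension $\nu$, and we put $\mathcal C=\operatorname{aff}(\mathcal B_k\cup\mathcal A)$. This subspace contains every pair that could be given as the answer. By (11),

$$\dim\mathcal C\le\nu+k+1\le\nu+mt<\nu-n+r(r+3)/2.$$

Theorem 3.1 and (13) now give $Z_{k+1}$ and $p_{k+1}$ with

$$\|p_{k+1}-p_k\|\le3\sqrt2\rho_k\le5\rho_k,\qquad\operatorname{dist}(p_{k+1},\mathcal C)\ge K\rho_{k+1}.\tag{14}$$

*Step 3. Answering.* By Lemma 4.1, some $F'\in\mathcal F_k$ has $p_{k+1}$ on its graph and satisfies $\|L'-L_k\|\le78/K$. Consider the determinants of the queries already answered by a pair, together with the present determinant if it is not identically zero. By (a), these are finitely many nonzero polynomials on $\mathcal F_k$. So we can choose $F_{k+1}\in\mathcal F_k$, arbitrarily close to $F'$, at which none of them vanishes. We choose it so close that $\|L_{k+1}-L_k\|\le80/K$ and the first inequality in (10) holds for $p_{k+1}$ and $\rho_{k+1}$.

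Answer the query according to $F_{k+1}$. If the answer is a pair, let $\mathcal B_{k+1}$ be the affine hull of $\mathcal B_k$ and that pair. Otherwise let $\mathcal B_{k+1}=\mathcal B_k$. Then $\mathcal B_k\subset\mathcal B_{k+1}\subset\mathcal C\cap\operatorname{gph}F_{k+1}$. Together with (14), this gives (a)–(d) for $k+1$.

Now let $k=mt$. By Step 1,

$$\rho_k=K^{-1}(4nK)^{-m(2^t-1)}\ge(4nK)^{-m2^t}=\left(\frac\theta{160n^3}\right)^{m2^t}.$$

Let $G$ be the positive multiple of the orthogonal projector onto $\ker Z_k$ with $\|G\|=5\rho_k$. The pairs $p_k+(G,0)$ and $p_k+(0,G)$ lie in $\mathcal K$ and are strictly complementary. Apply Lemma 4.1 to each of them, and perturb the two resulting maps within $\mathcal F_k$ as in Step 3.

By (12), both maps have $\|L-I\|\le\theta$. Both fix $E$, so $\|Q\|=\|E-L(E)\|\le1$. Thus both belong to $\mathcal P$. By (a), (b), and the choice of the perturbations, both produce exactly the answers that were given. If the perturbations are small enough, their solutions are strictly complementary and more than $4\rho_k$ apart. The method returns the same $\hat X$ for both, so its error exceeds $\rho_k$ for one of them. □

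**5. A Newton method that attains the bound.** Put $\tau(X)=\|R(X)\|/(1-\theta)$. This number is known as soon as $(X,F(X))$ is known, and $\|X-X^*\|\le\tau(X)$ by (3).

ALGORITHM 5.1. Start from any $X$ with $\|X\|\le1$ and evaluate $F(X)$. While $\tau:=\tau(X)>\varepsilon$, do the following.

1. Obtain $A$ from $Z=X-F(X)$ by setting to zero all eigenvalues of modulus at most $2\tau$.
2. Choose a nonzero eigenvalue of $A$ of least modulus. Put $V=V_A^+$ if it is positive or if $A=0$, and put $V=V_A^-$ otherwise.
3. Solve $X'=V(X'-F(X'))$.
4. If $\tau(X')\le\theta\tau$, replace $X$ by $X'$. Otherwise replace $X$ by $[Z]_+$ and evaluate $F$ there.

THEOREM 5.2. *For every $F\in\mathcal P$, Algorithm 5.1 stops after at most*

$$\frac n2\log_2\Big(1+\frac\ell n\Big)+C_\theta\,n$$

*queries, where $C_\theta$ depends only on $\theta$.*

PROOF. The contraction property gives $\tau([Z]_+)\le\theta\tau$. So every iteration multiplies $\tau$ by at most $\theta$, and initially $\tau\le3/(1-\theta)$. Put $M=I-L$ and $Z^*=X^*-F(X^*)$. The system in step 3 is a nonsingular query, and

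$$(I-VM)(X'-X^*)=V(Z^*)-[Z^*]_+.$$

By (3),

$$\tau(X')\le\frac2{(1-\theta)^2}\,\|V(Z^*)-[Z^*]_+\|.\tag{15}$$

Let $s_1\ge\dots\ge s_n$ be the moduli of the eigenvalues of $Z^*$. Put

$$s_0=s_{-1}=\infty,\qquad\sigma_j=\Big(\sum_{i>j}s_i^2\Big)^{1/2},\qquad c=\frac{68}{(1-\theta)^2},\qquad\kappa=\frac{2c}\theta.$$

The *index* $j$ of an iteration is the number of $i\ge1$ with $s_i\ge\kappa\tau$. Call the iteration *regular* if $\sigma_j\le\tau/\kappa$.

At an irregular iteration,

$$\sum_{i:\,s_i<\kappa\tau}s_i^2/\tau^2>\kappa^{-2}.$$

Since $\tau$ decreases geometrically, a fixed $i$ contributes at most $\kappa^2/(1-\theta^2)$ to these sums over the whole run. Hence there are at most $n\kappa^4/(1-\theta^2)$ irregular iterations. Each costs at most two queries.

Consider a regular iteration of index $j$. We have $\|Z-Z^*\|\le\tau$. By Weyl's inequality (Bhatia 1997, Corollary III.2.6), corresponding eigenvalues of $Z$ and $Z^*$ differ by at most $\tau$. Since $\kappa\ge4$, step 1 keeps exactly the eigenvalues corresponding to $s_1,\dots,s_j$, and these have the same signs as in $Z^*$.

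Obtain $B$ from $Z^*$ by setting the other $n-j$ eigenvalues to zero. Then $\|Z^*-B\|=\sigma_j$. As $A$ is a matrix of rank at most $j$ nearest to $Z$, we have $\|Z-A\|\le\|Z-B\|\le2\tau$. Hence $\|A-B\|\le4\tau$.

Suppose that $V=V_A^+$; the other case is symmetric. If $j\le1$, neither $A$ nor $B$ has a negative eigenvalue. If $j\ge2$, step 2 ensures that each negative eigenvalue of $A$ has modulus at least the $(j-1)$st largest modulus in $A$, which is at least $s_{j-1}-\tau$. Each negative eigenvalue of $B$ then has modulus at least $s_{j-1}-2\tau\ge s_{j-1}/2$. In both cases Lemma 3.3 applies with $\gamma=s_{j-1}/2$, and

$$\|V(Z^*)-[Z^*]_+\|\le2\sigma_j+32\tau^2/s_{j-1}.$$

By (15),

$$\tau(X')\le c\max\{\sigma_j,\ \tau^2/s_{j-1}\}\le c\tau/\kappa<\theta\tau.\tag{16}$$

Thus a regular iteration costs one query.

If $\tau(X')\le c\sigma_j$, no later iteration is regular with the same index, because $c<\kappa$. This case occurs at most $n+1$ times.

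In every other regular iteration, (16) shows that $j\ge2$ and $\tau(X')\le c\tau^2/s_{j-1}$. Assign the iteration to group $i=\lfloor j/2\rfloor$. Since $s_{j-1}\ge s_{2i}\ge s_j\ge\kappa\tau$, the number $q=c\tau/s_{2i}$ is at most $1/2$, and $\tau(X')\le q\tau$. Thus an iteration in group $i$ replaces $q$ by at most $q^2$, and no iteration increases it. The $h$th iteration of a group therefore lowers $\log_2\tau$ by at least $2^{h-1}$.

Let $N_i$ be the size of group $i$, leaving out the last iteration of the run. Then

$$\sum_{i=1}^{\lfloor n/2\rfloor}(2^{N_i}-1)\le\ell':=\ell+\log_2\frac3{1-\theta}.$$

By Jensen's inequality, and because $x\log_2(1+\ell'/x)$ increases with $x$,

$$\sum_iN_i\le\frac n2\log_2\Big(1+\frac{2\ell'}n\Big).$$

Adding the three counts proves the theorem. □

We can now combine the two bounds.

THEOREM 5.3. *Fix $\theta\in(0,1)$.*

(i) *If $n\to\infty$ in such a way that $\log(\ell/n)/\log\log n\to\infty$ and $\log\ell=o(n)$, then*

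$$N(n,\varepsilon)=\big(\tfrac12+o(1)\big)\,n\log_2(\ell/n).$$

(ii) *For all large $n$ and all $\ell\ge n(\log_2n)^2$, the number $N(n,\varepsilon)$ equals $\min\{n^2,\ n\log_2(\ell/n)\}$ up to factors that depend only on $\theta$.*

(iii) *For $n\ge6$ and all sufficiently small $\varepsilon$, we have $n^2/2-3n<N(n,\varepsilon)\le\nu+1$.*

PROOF. The upper bounds follow from Theorem 5.2 and (5). Put $\Lambda=\log_2(160n^3/\theta)$. By Theorem 4.2, $N(n,\varepsilon)>mt$ whenever $m$ and $t$ satisfy its hypotheses and $m2^t\Lambda\le\ell$.

For (i) and (ii), take

$$t=\min\Big\{\Big\lfloor\log_2\frac\ell{n\Lambda}\Big\rfloor,\ \Big\lfloor\frac n8\Big\rfloor\Big\},\qquad m=\Big\lfloor\frac{n-\sqrt{n(t+2)}}2\Big\rfloor.$$

Then $(n-2m)^2/2\ge nt/2+n$, so (11) holds. In case (i), $t=(1-o(1))\log_2(\ell/n)$ and $m=(\frac12-o(1))n$. In case (ii), $m\ge n/4$ and $\Lambda=O(\sqrt{\ell/n})$, so $t$ is at least a constant multiple of $\min\{n,\log_2(\ell/n)\}$.

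For (iii), take $m=1$ and $t=\lfloor(n-2)^2/2\rfloor-n$. □

The ordinary Newton method does not attain the constant in (i).

PROPOSITION 5.4. *Let $t$ be a positive integer and $\beta=\theta/(8n^{7/2})$. There are $F\in\mathcal P$ with $X^*=0$ and a starting point of norm 1 such that the full-step Newton iterates for (1) satisfy*

$$\|X_k\|>\beta^{(n-1)2^t},\qquad0\le k\le(n-1)t.$$

*In the range of Theorem 5.3(i), this method can therefore need $(1-o(1))\,n\log_2(\ell/n)$ steps.*

PROOF. Put $\alpha=\theta/\sqrt n$ and $v=(1,\dots,1)^T/\sqrt n$. Let $\delta_i=\alpha\beta^{(i-1)(2^t-1)}$ for $i<n$, and let $\delta_n=0$. Define

$$Q=\operatorname{diag}(\delta_1,\dots,\delta_n),\qquad F(X)=X+\alpha\operatorname{tr}(X)\,vv^T+Q,\qquad X_0=-vv^T.$$

Then $F\in\mathcal P$ and $X^*=0$. With $z=-\alpha\operatorname{tr}X$ we have $Z:=X-F(X)=zvv^T-Q$. Initially $z=\delta_1$.

Let $z>0$. If $Zx=0$, the last row gives $v^Tx=0$, so $Qx=0$ and then $x=0$. Hence $Z$ is nonsingular. It has exactly one positive eigenvalue $\mu$, and $\mu\ge Z_{nn}=z/n$. The entries of the corresponding unit eigenvector $u$ are proportional to $1/(\mu+\delta_i)$. So $u_n^2\ge1/n$ and

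$$u_i^2\ge\frac{\mu^2}{n(\mu+\delta_i)^2}\ge\frac{z^2}{n^3(z+\delta_i)^2}.$$

The Newton equation is $X'=V_Z^+(z'vv^T-Q)$, where $z'=-\alpha\operatorname{tr}X'$. Since $\operatorname{tr}V_Z^+(H)=u^THu$, taking traces gives, for every $i<n$,

$$z'=\frac{\alpha\,u^TQu}{1+\alpha(v^Tu)^2}\ge\beta\,\frac{\min(z,\delta_i)^2}{\delta_i}.$$

If $z\ge\delta_i$, it follows by induction that $h$ steps later $z\ge\delta_i\beta^{2^h-1}$. Apply this with $h\le t$ for $i=1,\dots,n-1$ in turn. We obtain $z_k\ge\alpha\beta^{(n-1)(2^t-1)}$ for $k\le(n-1)t$. The first claim follows from $\|X_k\|\ge z_k/(\alpha\sqrt n)$ and $\beta<1/\sqrt n$. For the second, take $t=\lfloor\log_2(\ell/(n\log_2\beta^{-1}))\rfloor$. □

**6. Final remarks.** For deterministic linearization methods, the quadratic error in the theorem of Sun and Sun is an obstacle that no choice of linearization removes. Each pair of small eigenvalues of opposite signs can force a new phase of quadratic convergence, and at high accuracy Algorithm 5.1 pays no more than this to leading order.

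Several limits should be noted. We count linear systems rather than arithmetic operations or factorizations. For $\ell$ of order $n$ or less, the lower bound falls short of the $O(\ell)$ steps of the contraction iteration by a factor of order $\log n$. Finally, the update in Lemma 4.1 is not self-adjoint and depends on the queries. The proof therefore does not cover problems restricted to self-adjoint $L$, methods that also query the adjoint of $L$, or randomized methods. We leave these cases open.

**References**

Arjevani, Y., O. Shamir, R. Shiff. 2019. Oracle complexity of second-order methods for smooth convex optimization. *Math. Programming* **178** 327–360.

Bhatia, R. 1997. *Matrix Analysis*. Springer-Verlag, New York.

Chen, R., J. Ma, D. Sun. 2025. On the $p$-order semismoothness of the metric projection onto slices of the positive semidefinite cone. arXiv:2509.03977.

Chen, X., H. Qi, P. Tseng. 2003. Analysis of nonsmooth symmetric-matrix-valued functions with applications to semidefinite complementarity problems. *SIAM J. Optim.* **13** 960–985.

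Dai, Y.-H., R. Diao, X.-W. Liu, R.-J. Zhang. 2026. Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376.

Deng, Z., J. Hu, K. Deng, Z. Wen. 2025. An efficient primal dual semismooth Newton method for semidefinite programming. arXiv:2504.14333.

Feng, F., C. Ding, X. Li. 2024. A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity. arXiv:2402.13814.

Jang, U., E. K. Ryu. 2026. Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947.

Nemirovsky, A. S. 1992. Information-based complexity of linear operator equations. *J. Complexity* **8** 153–175.

Qi, L., J. Sun. 1993. A nonsmooth version of Newton's method. *Math. Programming* **58** 353–367.

Sun, D., J. Sun. 2002. Semismooth matrix-valued functions. *Math. Oper. Res.* **27** 150–169.

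Sun, J., D. Sun, L. Qi. 2004. A squared smoothing Newton method for nonsmooth matrix equations and its applications in semidefinite optimization problems. *SIAM J. Optim.* **14** 783–806.

Vavasis, S. A., Y. Ye. 1996. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Programming* **74** 79–120.
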